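# Signal Region Detection without Fitting the Network: Sharp Limits for Nonlinear Sparse Kronecker Product Decomposition and Convolutional Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the signal region of a nonlinear image regression can be located. Wu and Feng (2022) proposed the nonlinear Sparse Kronecker Product Decomposition (SKPD), a convolutional neural network (CNN) with non-overlapping filters, and argued without proof that overlap and depth obstruct region detection. We obtain minimax answers for bias-free ReLU networks of arbitrary width and depth, with Gaussian Markov images of unknown covariance. Let the image have $p$ blocks of $d$ pixels, and let $\gamma$ be the smallest variance contribution to be detected. Without overlap, the sample size for exact detection is of order $d\gamma^{-2}\log p$ for independent pixels and $d^2\gamma^{-2}\log p$ for correlated blocks. With overlap, the best spatial resolution from $n$ images is of order $\sqrt{d/\log n}\,\log(1/\gamma)$ blocks, for $n$ ranging from polynomial to exponential in $d$. Each rate is attained in polynomial time and is matched by a lower bound. The procedures never fit the network, and their guarantees do not depend on its size, weights or Lipschitz constant.

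## 1 Introduction

The goal of this paper is to find out when the part of an image that drives a scalar outcome can be located, if the outcome depends on the image through an unknown convolutional network. In brain imaging this location is often the scientific result, and the predictor is only a means of obtaining it.

Most work on the problem concerns linear models (Zhou et al., 2013; Kang et al., 2018). Wu and Feng (2022) write the coefficient image as a sum of Kronecker products of sparse location indicators and small filters. They also introduce a nonlinear SKPD, in which the filter responses pass through an activation such as ReLU. Their theorems cover only the linear models. For the nonlinear model they argue that detection is possible because the filters do not overlap, and that it becomes harder with overlap and harder still with depth.

A natural approach is to learn the network and then inspect it. For non-overlapping CNNs, guarantees are available for one filter (Cao and Gu, 2019) or for linearly independent filters (Zhong et al., 2017). For general ReLU networks on Gaussian inputs, known running times are exponential in the number of units (Chen et al., 2022; Diakonikolas and Kane, 2024), in the number of relevant directions and the Lipschitz constant (Diakonikolas et al., 2025), or in the number of negative output weights (Liu and Yan, 2027).

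General selection methods meet a similar obstacle. Sparse additive models (Ravikumar et al., 2009) and nonparametric importance estimates (Williamson et al., 2021; Gao et al., 2022) rely on an accurate fitted function. Du et al. (2025) avoid training through a second-order Stein formula. That formula reads the expected Hessian, and a nonzero ReLU network can be orthogonal to all polynomials up to any prescribed degree (Diakonikolas et al., 2020).

We show that the network does not have to be learned. A bias-free ReLU network is positively homogeneous, so raising the contrast of a signal region raises the variance of the outcome. This intervention can be simulated by reweighting the observed images. The resulting rates are below, and Section 4 gives the parameter ranges in which they are sharp.

| Filters | Images | Minimax result |
|---|---|---|
| Non-overlapping | Independent pixels | Exact detection at $n\asymp d\gamma^{-2}\log p$ |
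| Non-overlapping | Correlated blocks | Exact detection at $n\asymp d^2\gamma^{-2}\log p$ |
| Overlapping | Either | Resolution $\asymp\sqrt{d/\log n}\,\log(1/\gamma)$ blocks |

The upper bounds hold at every depth, and the lower bounds hold with one hidden layer. Thus, for a given receptive field, depth has no minimax cost. Overlap raises the cost of exact detection from polynomial to exponential in $d$, but approximate detection remains possible. To our knowledge, these are the first detection guarantees that are uniform over networks of unrestricted size.

Several ingredients have precedents. Our simplest statistic is a heteroscedasticity test of the Breusch and Pagan (1979) type, analyzed through an identity of the Stein (1981) type. Chen et al. (2022) and Diakonikolas et al. (2025) use homogeneity to find a relevant direction. Liu and Yan (2027) do so with squared labels, and they simulate the stretching of a low-dimensional subspace by reweighting. Kong and Valiant (2018) estimate explained variance without estimating a linear predictor. Our contributions are the positive second-order identity for correlated blocks, the localization inequality for overlapping filters, and the constructions that prove both optimal.

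Section 2 describes the models, Section 3 the algorithms and Section 4 the theoretical results. All proofs are in the Appendix.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms, and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$ for a random variable $Z$. The pair $(X',y')$ is an independent copy of $(X,y)$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $\kappa$ in Condition 1 and may change between occurrences.

## 2 The Nonlinear SKPD and its Overlapping Extension

### 2.1 The non-overlapping model

Partition the image $X$ into a $p_1\times p_2$ grid of blocks of size $d_1\times d_2$. Put $p=p_1p_2\ge2$ and $d=d_1d_2\ge2$. Let $x_j\in\mathbb R^d$ be the block at grid position $j$, and let $|j-k|$ be the maximum-norm distance between positions. We observe $n$ independent copies of $(X,y)$, where

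$$y=f(X)+\epsilon \tag{1}$$

and $\epsilon$ is independent of $X$. The mean of $\epsilon$ is arbitrary, so an intercept is allowed. The nonlinear SKPD with ReLU activation is

$$f(X)=\sum_{r=1}^R\sum_j (A_r)_j\,\max\{\langle B_r,x_j\rangle,0\}, \tag{2}$$

with location indicators $A_r$ and filters $B_r$.

Call $h$ *homogeneous* if it is continuous and $h(tx)=th(x)$ for all $t>0$. For every $R$, model (2) belongs to

$$\mathcal F_0=\Big\{\sum_j f_j(x_j):\ \text{each } f_j \text{ is homogeneous}\Big\}.$$

Each $f_j$ may also be a bias-free ReLU network of any depth.

### 2.2 The overlapping model

Let $J$ range over the sets of blocks of diameter at most one, so that $|J|\le4$. Define

$$\mathcal F_1=\Big\{\sum_J f_J(x_J):\ \text{each } f_J\text{ is homogeneous}\Big\}.$$

Consider a bias-free CNN built from convolutions of any stride, ReLU or leaky ReLU, pooling and skip connections, followed by a linear output layer. If each unit in the last hidden layer sees at most a $d_1\times d_2$ window, the network lies in $\mathcal F_1$.

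### 2.3 Signal regions and resolution

Wu and Feng (2022) read the region of (2) from the support of $\sum_rA_r\otimes B_r$. This can miss the signal. If $R=2$, $A_2=A_1$ and $B_2=-B_1$, that matrix is zero, while $f(X)=\sum_j(A_1)_j|\langle B_1,x_j\rangle|$. We therefore define the region through $f$ itself:

$$\gamma_j=\mathbb E\operatorname{Var}\big(f(X)\mid (x_k)_{k\ne j}\big),\qquad S=\{j:\gamma_j>0\},\qquad S_\gamma=\{j:\gamma_j\ge\gamma\}.$$

The importance $\gamma_j$ is the increase in the best mean squared prediction error when block $j$ is hidden. Throughout, $0<\gamma\le1/2$.

An estimate $\widehat S$ has **resolution $\rho$** if every block of $S_\gamma$ is within distance $\rho$ of $\widehat S$, and every block of $\widehat S$ is within distance $\rho$ of $S$. Resolution zero means $S_\gamma\subseteq\widehat S\subseteq S$, which we call exact detection. When $S_\gamma=S$, resolution $\rho$ means Hausdorff error at most $\rho$.

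## 3 Region Detection by Dilation

Let $X$ be centered Gaussian with covariance $\Sigma$ and precision $\Omega=\Sigma^{-1}$, and set $Q_{jk}=x_j^\top\Omega_{jk}x_k$. For a set $U$ of blocks, let $T_U$ multiply the blocks in $U$ by $t>0$. Write $t_j=t$ for $j\in U$ and $t_j=1$ otherwise. The density of $T_UX$ relative to that of $X$ is

$$L_U(X)=t^{-|U|d}\exp\Big\{\frac12\sum_{j,k}\big(1-t_j^{-1}t_k^{-1}\big)Q_{jk}\Big\}. \tag{3}$$

Both algorithms take $m=\lfloor n/3\rfloor$ images to estimate $\Omega$ locally. Let $N_j=\{k:|k-j|\le1\}$, and let $\widehat\Lambda_j$ be the sample second-moment matrix of $x_{N_j}$. Define $\widehat\Omega_{jk}$ as the $(j,k)$ block of $\widehat\Lambda_j^{-1}$ for $k\in N_j$, and as zero otherwise. A hat on a function of $\Omega$ indicates this substitution.

Another $2m$ observations form $m$ pairs $(X,y),(X',y')$. We put $G=(y-y')^2$. The symbol MoM denotes the median of means over these pairs, with $\lceil100\log p\rceil$ groups.

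### 3.1 An algorithm for non-overlapping filters

At $t=1$, the first derivative of $L_{\{j\}}$ and half of its second derivative are

$$\Phi_j=\sum_kQ_{jk}-d,\qquad \Psi_j=\tfrac12\big(\Phi_j^2-2\Phi_j-d-Q_{jj}\big).$$

Lemma 1 shows that every $f\in\mathcal F_0$ satisfies

$$\mathbb E[G\,\Phi_j(X)]=2\operatorname{Cov}(y,f_j),\qquad \mathbb E[G\,\Psi_j(X)]=\mathbb Ef_j^2. \tag{4}$$

For independent blocks, the first quantity equals $2\gamma_j$. For correlated blocks it can vanish on the signal region, but the second is always at least $\gamma_j$.

> **Algorithm 1.** For every block, compute $\widehat e_j=\operatorname{MoM}[G\,\widehat\Psi_j(X)]$. Return $\widehat S=\{j:\widehat e_j>\gamma/2\}$.
>
> *First-order version, for $\Sigma=I$:* use $\widehat e_j=\operatorname{MoM}[G(\|x_j\|^2-d)/2]$.

The cost is $O(npd^2)$, or $O(npd)$ for the first-order version.

### 3.2 An algorithm for overlapping filters

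With overlap, neighboring windows can cancel the effect of dilating a block. We therefore use a finite dilation $t=1+\tau$ on several blocks at once. The outcome variance after dilating $U$ is

$$V(U)=\operatorname{Var}f(T_UX)+\operatorname{Var}\epsilon=\tfrac12\mathbb E\big[G\,L_U(X)L_U(X')\big]. \tag{5}$$

> **Algorithm 2.** Set $\tau=c_1\sqrt{(\log n)/d}$ and $\lambda=n^{-1/8}$, with $c_1=c_1(\kappa)$ sufficiently small.
>
> 1. For every $U$ with $|U|\le8$, compute $\widehat V(U)=\operatorname{MoM}[G\,\widehat L_U(X)\widehat L_U(X')/2]$.
> 2. Return the blocks $j$ such that $|\widehat V(U\cup\{j\})-\widehat V(U)|>\lambda$ for some $U$ with $|U|\le7$.

The cost is $O(npd^2+np^8)$, and $\gamma$ is not needed.

## 4 Theoretical Results

We use two conditions. Neither imposes sparsity or restricts the size of the network.

**Condition 1 (Markov design).** The image is centered Gaussian, and $\Omega_{jk}=0$ whenever $|j-k|>1$. After each block is standardized to have identity covariance, the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.

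**Condition 2 (Moment condition).** $\|y-\mathbb Ey\|_6\le1$.

The covariance is unknown, and correlations within a block may be arbitrarily strong. Condition 2 fixes the scale on which $\gamma$ is measured.

### 4.1 Exact region detection for the nonlinear SKPD

**Theorem 1 (Region detection consistency).** *Suppose $f\in\mathcal F_0$ and Conditions 1 and 2 hold.*

*(a) If $\Sigma=I$ and $n\ge C\log p$, the first-order version of Algorithm 1 satisfies, with probability at least $1-1/p$,*
$$\max_j|\widehat e_j-\gamma_j|\le C\sqrt{d(\log p)/n}.$$

*(b) If $n\ge Cd^2\log p$, Algorithm 1 satisfies, with probability at least $1-1/p$,*
$$\max_j|\widehat e_j-\mathbb Ef_j^2|\le Cd\sqrt{(\log p)/n}.$$

*On these events, detection is exact once $n\ge Cd\gamma^{-2}\log p$ in case (a), and once $n\ge Cd^2\gamma^{-2}\log p$ in case (b).*

For $s$ signal blocks with importances of order $1/s$, these sample sizes are $s^2d\log p$ and $s^2d^2\log p$. The next theorem shows that both rates are optimal. In particular, the extra factor $d$ is caused by correlation and persists when $\Sigma$ is known.

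**Theorem 2 (Minimax lower bounds).** *Let $p\ge64$ and $\epsilon\sim N(0,1/4)$. In each case below, every estimator fails at exact detection with probability greater than $1/p$, for some network of the form (2) satisfying Condition 2.*

*(a) $\Sigma=I$, $\gamma\le c$ and $n\le cd\gamma^{-2}\log p$, where $c$ is an absolute constant.*

*(b) $\kappa>1$ and $a\ge1$ are fixed, $\Sigma$ is a suitable known covariance satisfying Condition 1, and*
$$d\ge C,\qquad p\le d^a,\qquad d^{-a}\le\gamma\le c,\qquad n\le cd^2\gamma^{-2}\log p,$$
*where $c$ and $C$ depend on $(\kappa,a)$.*

**Remark 1.** No sample size allows uniformly accurate prediction over this class. For the random functions used in the proof of Theorem 2(a), the value at a new image becomes independent of the training data as their degree grows. Theorem 1 still locates their signal regions.

### 4.2 The resolution limit for overlapping filters

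Define

$$\rho_n=\sqrt{\frac d{\log n}}\;\log\frac1\gamma .$$

**Theorem 3 (Attainable resolution).** *Suppose $f\in\mathcal F_1$, Conditions 1 and 2 hold, and*
$$(d\gamma^{-1}\log p)^C\le n\le e^d.$$
*With probability at least $1-1/p$, Algorithm 2 returns $\widehat S\subseteq S$, and every block of $S_\gamma$ lies within distance $C\rho_n$ of $\widehat S$.*

**Theorem 4 (Minimax resolution).** *Let $\Sigma=I$, $\epsilon\sim N(0,1/4)$, $d_2$ even, $p_2\ge\rho_n$, $\gamma\le c$ and*
$$(d/\gamma)^2\le n\le e^{d/256}.$$
*Every estimator fails to have resolution $\rho_n/512$ with probability at least $1/3$, for some bias-free ReLU CNN satisfying Condition 2. This CNN has one hidden layer, filters of size $d_1\times d_2$ and stride $(d_1,d_2/2)$.*

On the common range of the two theorems, the minimax resolution is therefore $\rho_n$ up to constants. Equivalently, the sample size required for resolution $\rho$ satisfies

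$$\log n\asymp d\,\rho^{-2}\log^2(1/\gamma).$$

The lower bound also applies to stride one, since output weights may be zero.

The two proofs explain the rate. A sufficiently rough network is visible only through the dependence of the outcome variance on local contrast. Overlapping windows can pass this dependence to their neighbors, so that a long strip of signal looks like a single block at its end. A sample of size $n$ contains contrast fluctuations of size $\tau\asymp\sqrt{(\log n)/d}$. To stay hidden under these fluctuations, the accumulated variance must grow by a factor $1+c\tau$ per block. It starts at $\gamma$ and cannot exceed one, so the strip has length of order $\tau^{-1}\log(1/\gamma)$.

**Remark 2.** The lower bounds allow the width to grow with $n$, and smaller rates may be possible for a fixed small $R$. If several hidden layers are allowed, networks of size polynomial in $n$ suffice for Theorem 4. This is shown after its proof.

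**Remark 3.** The results do not cover hidden-layer biases, sigmoid activations or image-dependent noise. The exponent $C$ in the sample size of Theorem 3 is large and has not been optimized.

## Appendix: Proofs

We prove the four theorems first, and then the three lemmas they use.

Replacing $x_j$ by $\Sigma_{jj}^{-1/2}x_j$ preserves both model classes, the importances, and the values of $Q_{jk}$ and $\widehat Q_{jk}$. We may therefore assume $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. Homogeneous functions grow at most linearly, so all their Gaussian moments are finite. We use four standard facts.

**(F1)** If $m\ge C\log p$, the MoM of $m$ independent copies of $Z$ is within $C\|Z\|_2\sqrt{(\log p)/m}$ of $\mathbb EZ$, except with probability $p^{-12}$ (Lugosi and Mendelson, 2019).

**(F2)** If $z\sim N(0,\Lambda)$ with $\Lambda\preceq\kappa I$, then $\|z^\top\Gamma z-\mathbb Ez^\top\Gamma z\|_q\le C_q\|\Gamma\|_F$ (Vershynin, 2018, Chapter 6).

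**(F3)** Suppose also that $z$ has dimension at most $9d$, and let $\widehat\Lambda$ be the second-moment matrix of $m\ge d+\log p$ copies. For fixed $\Gamma$, each of
$$\|\widehat\Lambda-\Lambda\|_{op}\le C\sqrt{(d+\log p)/m},\qquad |\langle\Gamma,\widehat\Lambda-\Lambda\rangle|\le C\|\Gamma\|_F\sqrt{(\log p)/m}$$
holds except with probability $p^{-5}$ (Vershynin, 2018, Chapters 4 and 6).

**(F4)** The maximal correlation of two jointly Gaussian vectors equals their largest canonical correlation (Janson, 1997, Chapter 10). Disjoint subvectors $u,w$ of $X$ satisfy $\operatorname{Cov}(u\mid w)\succeq\kappa^{-2}\operatorname{Cov}(u)$. Hence
$$\operatorname{Var}\mathbb E[h(u)\mid w]\le(1-\kappa^{-2})\operatorname{Var}h(u).$$

### Proof of Theorem 1

Condition 2 gives $\|G\|_3\le4$.

**(a)** By Lemma 1 and the independence of blocks, $G\Phi_j/2$ has mean $\operatorname{Var}f_j=\gamma_j$. By Hölder's inequality and (F2), $\|G\Phi_j\|_2\le\|G\|_3\|\Phi_j\|_6\le C\sqrt d$. Apply (F1) and a union bound.

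**(b)** Fix $j$, and put $z=x_{N_j}$, $\Lambda=\operatorname{Cov}(z)$ and $\Delta=\widehat\Lambda_j^{-1}-\Lambda^{-1}$. By the Markov property, the $j$th block rows of $\Lambda^{-1}$ and $\Omega$ agree on $N_j$. Expectations below are conditional on the first $m$ images.

Write
$$\widehat\Phi_j-\Phi_j=x_j^\top(\Delta z)_j=a+u,$$
where $a$ is the mean and $u$ is centered. Both are linear in $\Delta$, with $|a|\le C\sqrt d\|\Delta\|_F$ and $\|u\|_q\le C_q\|\Delta\|_F$. Expanding $\widehat\Psi_j$ gives

$$2\,\mathbb E[G(\widehat\Psi_j-\Psi_j)]=\ell(\Delta)+\mathbb E[G(a+u)^2], \tag{6}$$

where
$$\ell(\Delta)=2a\,\mathbb E[G\Phi_j]+\mathbb E\big[G\,(2u\Phi_j-2a-2u-x_j^\top\Delta_{jj}x_j)\big].$$

By (F4), $\operatorname{Var}f_j\le\kappa^2\gamma_j\le\kappa^2$, so (4) gives $|\mathbb E[G\Phi_j]|\le2\kappa$. Hölder's inequality then gives $|\ell(\Delta)|\le C\sqrt d\|\Delta\|_F$ for every symmetric $\Delta$. Thus each of $a$ and $\ell(\Delta)$ has the form $\langle\Gamma,\Delta\rangle$, with a deterministic $\Gamma$ satisfying $\|\Gamma\|_F\le C\sqrt d$. The nuclear norm of $\Gamma$ is at most $Cd$.

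With $E=\widehat\Lambda_j-\Lambda$,
$$\Delta=-\Lambda^{-1}E\Lambda^{-1}+\Lambda^{-1}E\widehat\Lambda_j^{-1}E\Lambda^{-1}.$$
Put $\varepsilon_n=d\sqrt{(\log p)/m}$, which is at most a small constant. By (F3), except with probability $3p^{-5}$,
$$\|\Delta\|_F\le C\varepsilon_n,\qquad |a|+|\ell(\Delta)|\le C\sqrt{\frac{d\log p}m}+\frac{Cd(d+\log p)}m\le C\varepsilon_n .$$

On this event, the bias in (6) is at most $C\varepsilon_n$. Also $\|\widehat\Phi_j\|_{12}\le C\sqrt d$ and $\|\widehat Q_{jj}\|_6\le Cd$, so $\|G\widehat\Psi_j\|_2\le Cd$. Now (4), (F1) and a union bound prove the estimate.

Finally, $\mathbb Ef_j^2\ge\gamma_j$. If $j\notin S$, then $f_j$ is constant, and hence zero by homogeneity. Thresholding at $\gamma/2$ is therefore exact when all errors are below $\gamma/2$. ∎

### Proof of Theorem 2

For even $k$, let $\xi_k(\theta)=\langle Z,\theta^{\otimes k}\rangle$, where the tensor $Z$ has independent standard normal entries. This is an even Gaussian process on the unit sphere, with covariance $\langle\theta,\theta'\rangle^k$. Processes of different degrees are taken independent.

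Choose adjacent blocks $j_0,j_1$. For $b=0,1$, put $r_b=\|x_{j_b}\|/\sqrt d$ and $\theta_b=x_{j_b}/\|x_{j_b}\|$.

We apply Lemma 3 with $\rho=0$. By (10) and the inequality $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Section 2.4), the worst-case failure probability is at least

$$\tfrac14\exp\big(-8n\|v_1-v_0\|_2^2\big)-C\big(n\eta+\eta^2/\gamma^2\big). \tag{7}$$

If $16n\|v_1-v_0\|_2^2\le\log p$, the first term is at least $1/(4\sqrt p)\ge2/p$. It then suffices to make the second term smaller than $1/p$.

**(a)** Take $f^b=\sqrt{2\gamma}\,r_b\,\xi_k(\theta_b)$. Then $v_b=2\gamma r_b^2$, so $\|v_b\|_4\le C\gamma$ and $\|v_1-v_0\|_2^2=16\gamma^2/d$. As $k\to\infty$, dominated convergence gives $\eta\to0$ and $\mathbb E\gamma_{j_1}(f^1)\to2\gamma$. The claim follows from (7).

**(b)** Constants now depend on $(\kappa,a)$. Let $\omega=\min(1/2,1-1/\kappa)$. Give every block identity covariance, set $\operatorname{Cov}(x_{j_0},x_{j_1})=\omega I$, and set all other cross-covariances to zero. Condition 1 holds.

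Fix an even $k\ge8a+6$, and define
$$\beta_1=-(k+2)\omega^{-k},\qquad\beta_2=k\omega^{-k-2},\qquad\phi(u)=\beta_1u^k+\beta_2u^{k+2}.$$
Then $\phi(\omega)=-2$ and $\phi'(\omega)=0$. Take
$$f^1=\sqrt\gamma\,\Big[r_1\{\xi_k(\theta_1)+\xi_{k+2}(\theta_1)\}+r_0\{\beta_1\xi_k(\theta_0)+\beta_2\xi_{k+2}(\theta_0)\}\Big],$$
$$f^0=\sqrt{\gamma(\beta_1^2+\beta_2^2-2)}\;r_0\,\xi_k(\theta_0).$$
Again $\|v_b\|_4\le C\gamma$. With $u=\langle\theta_0,\theta_1\rangle$,
$$v_1-v_0=2\gamma\big[(r_1-r_0)^2+r_0r_1\{\phi(u)+2\}\big].$$

We have $|\phi(u)+2|\le C(u-\omega)^2$ and
$$|u-\omega|\le|1-r_0r_1|+|\langle x_{j_0},x_{j_1}\rangle/d-\omega|.$$
By (F2), $r_b-1$ and $u-\omega$ are $O(d^{-1/2})$ in every fixed $L^q$ norm. Hence $\|v_1-v_0\|_2\le C\gamma/d$.

To bound the importance of $j_1$, redraw that block conditionally on the others, obtaining $(\tilde r_1,\tilde\theta_1)$. The two copies have cross-covariance $\omega^2I$, so $\tilde u=\langle\theta_1,\tilde\theta_1\rangle\to\omega^2\le1/4$ in probability as $d\to\infty$. For large $d$,
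$$\mathbb E\gamma_{j_1}(f^1)=\gamma\big\{2-\mathbb E[r_1\tilde r_1(\tilde u^k+\tilde u^{k+2})]\big\}\ge3\gamma/2.$$

Directions from independent images have inner products that are $O(d^{-1/2})$ in every fixed $L^q$ norm. Therefore $\eta\le Cd^{-k/2}$. Since $n\le d^{2+3a}$, the second term in (7) is at most $Cd^{-a-1}<1/p$. ∎

### Proof of Theorem 3

*Step 1: estimating $V$ on small sets.* Let $|U|\le8$. The matrix $\Sigma^{-1/2}T_U\Sigma T_U\Sigma^{-1/2}-I$ has rank at most $16d$, and its eigenvalues $\mu_i$ satisfy $|\mu_i|\le3\kappa^2\tau$. Since $\tau\le c_1$, a Gaussian integral gives
$$\mathbb EL_U^{12}=\prod_i(1+\mu_i)^{-11/2}(1-11\mu_i)^{-1/2}\le e^{Cd\tau^2},$$
because the terms linear in $\mu_i$ cancel in the logarithm. Choose $c_1$ so that $\|L_U\|_{12}^2\le n^{1/12}$.

By (F3) and the lower bound on $n$, all blocks satisfy $\|\widehat\Omega_{jk}-\Omega_{jk}\|_{op}\le n^{-1/3}$, except with probability $p^{-4}$. Condition on first-stage images for which this holds. Let $N=\bigcup_{j\in U}N_j$, which has at most 72 blocks. By (3),
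$$|\log\widehat L_U-\log L_U|\le Cn^{-1/3}\|x_N\|^2.$$

Let $Z=GL_U(X)L_U(X')/2$, and let $\widehat Z$ be its plug-in version. Put $Y=Cn^{-1/3}(\|x_N\|^2+\|x_N'\|^2)$. Since $dn^{-1/3}$ is small, $\|e^Y-1\|_{12}\le Cdn^{-1/3}$. Hölder's inequality gives
$$\|Z\|_2\le2n^{1/12},\qquad\|\widehat Z-Z\|_2\le\tfrac12\|G\|_3\|L_U\|_{12}^2\|e^Y-1\|_{12}\le Cdn^{-1/4}.$$
There are at most $p^9$ sets $U$. By (5) and (F1), with overall probability at least $1-1/p$,

$$\max_{|U|\le8}|\widehat V(U)-V(U)|\le Cdn^{-1/4}+Cn^{-5/12}\sqrt{\log p}\le\lambda/2. \tag{8}$$

We work on this event.

*Step 2: no false positives.* If $j\notin S$, continuity shows that $f$ does not depend on $x_j$. Then $V(U\cup\{j\})=V(U)$ for all $U$, and (8) gives $j\notin\widehat S$.

*Step 3: small sets determine large sets.* Möbius inversion gives
$$V(A)=\sum_{U\subseteq A}\mu(U),\qquad\mu(U)=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}V(U').$$
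Up to a constant, $V(A)$ is the sum of the covariances between the dilated terms $f_J$ and $f_{J'}$. Each covariance depends on $A$ only through $A\cap(J\cup J')$. Since $|J\cup J'|\le8$, we have $\mu(U)=0$ whenever $|U|>8$.

*Step 4: localization.* Fix $j\in S_\gamma$. Let $U_r$ be the ball of radius $r$ about $j$, and let $\rho=\lfloor C_2\tau^{-1}\log(2/\gamma)\rfloor$, with $C_2$ from Lemma 2. Then $\rho\le C\rho_n$.

Suppose that $\widehat S$ misses $U_\rho$. By (8), adding a block of $U_\rho$ to a set of size at most seven changes $V$ by at most $2\lambda$. Every nonempty $U\subseteq U_\rho$ with $|U|\le8$ therefore satisfies $|V(U)-V(\emptyset)|\le16\lambda$ and $|\mu(U)|\le2^{12}\lambda$. Step 3 gives, for all $r\le\rho$,
$$|V(U_r)-V(\emptyset)|\le2^{12}(2\rho+1)^{16}\lambda\le\tau\gamma.$$
The last inequality follows from $\rho\le C\sqrt d/\gamma$, $\tau\ge c_1/\sqrt d$ and the lower bound on $n$. This contradicts Lemma 2. ∎

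### Proof of Theorem 4

Set $\tau=8\sqrt{(\log n)/d}\le1/2$ and $\ell=\lfloor\rho_n/128\rfloor$. For small $\gamma$ we have $\rho_n\ge16\log(1/\gamma)\ge512$, so $\ell-1>\rho_n/256$. Also $\ell\le\sqrt{d/\gamma}\le n^{1/4}$.

Take $\ell$ consecutive blocks in one row, with first block $j_1$ and last block $j_0$. Cut them into consecutive half-blocks $w_1,\dots,w_{2\ell}$, and put $\pi_i=2\|w_i\|^2/d$. Each pair $(w_i,w_{i+1})$ is a window of the stated stride. Let $\theta_i$ be its direction.

Put $H_0=0$, and for $1\le i\le2\ell-1$ define
$$H_i=2\gamma(1+4\tau)^{i-1},\qquad h_i=H_i\pi_{i+1}-H_{i-1}\pi_i.$$
Write $H=H_{2\ell-1}$. Then $H\le2\gamma e^{8\tau\ell}\le2\sqrt\gamma$. With independent copies $\xi_k^{(i)}$ of the process from the proof of Theorem 2, take
$$f^1=\sum_{i=1}^{2\ell-1}\sqrt{(h_i)_+}\;\xi_k^{(i)}(\theta_i),\qquad f^0=\sqrt{H\pi_{2\ell}}\;\xi_k(\theta_{2\ell-1}).$$
Every summand is an even homogeneous function of one window, and $f^0$ depends only on block $j_0$. In the notation of Lemma 3, $v_1=\sum_i(h_i)_+$ and $v_0=H\pi_{2\ell}$.

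Let $\mathcal E$ be the event that $|\pi_i-1|\le\tau$ for all $i$. The chi-square tail bound gives $\mathbb P(\mathcal E^c)\le4\ell e^{-d\tau^2/16}=4\ell n^{-4}$. We always have $h_1\ge0$, and on $\mathcal E$,
$$h_i\ge H_{i-1}\{(1+4\tau)(1-\tau)-(1+\tau)\}=2\tau(1-2\tau)H_{i-1}\ge0\qquad(i\ge2).$$
The sum defining $v_1$ therefore telescopes, and $v_1=v_0$ on $\mathcal E$. Consequently
$$\mathrm{TV}(P_0^{\otimes n},P_1^{\otimes n})\le4\ell n^{-3}.$$

It remains to check the hypotheses of Lemma 3. Since $v_1\le H\sum_i\pi_i$, Hölder's inequality gives
$$\|v_b\|_4\le CH\{1+\ell(4\ell n^{-4})^{1/8}\}\le C\sqrt\gamma.$$
As $k\to\infty$, dominated convergence gives $\eta\to0$. The summands of $f^1$ are independent and centered under the prior, so $\mathbb E\gamma_{j_1}(f^1)$ is at least the contribution of the first summand. That summand is $\sqrt{2\gamma\pi_2}\,\xi_k^{(1)}(\theta_1)$, a function of block $j_1$ alone, and its contribution tends to $2\gamma$.

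Lemma 3 with $\rho=\rho_n/512$ now gives a worst-case failure probability of at least $(1-4\ell n^{-3})/2>1/3$. ∎

*Networks of polynomial size (Remark 2).* Replace $\xi_k(\theta)$ by
$$M^{-1/2}\sum_{l=1}^M\{\zeta_l\cos(l\theta^{(1)})+\zeta_l'\sin(l\theta^{(1)})\},$$
where $\theta^{(1)}$ is the first coordinate and the coefficients are independent standard normals. This process has unit variance, and its covariance is at most $C/(M|\theta^{(1)}-\theta'^{(1)}|)$ in absolute value. The density of $\theta^{(1)}$ is at most $C\sqrt d$, so $M=n^C$ makes $\eta\le n^{-2}$ and $\mathbb E\gamma_{j_1}(f^1)\ge3\gamma/2$. Except with negligible probability, all coefficients are at most $n$ in absolute value.

Lemma 3 uses evenness only in its approximation step, which we replace as follows. On the unit $\ell_1$ sphere of a window $w$, each summand is a $1/2$-Hölder function of the three scalars $(\pi_i,\pi_{i+1},w^{(1)})$, with constant polynomial in $n$. Piecewise linear interpolation of the coordinate squares and of this trivariate function gives a ReLU network of polynomial size with any inverse-polynomial error. Replace each bias $b$ by $b\sum_l|w^{(l)}|$. The resulting network is bias-free and unchanged on that sphere. By homogeneity, its total $L^6$ error can be made at most $n^{-2}$, which suffices in Lemma 3.

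### Three lemmas

**Lemma 1.** *Under Conditions 1 and 2, the identities (4) hold for every $f\in\mathcal F_0$.*

*Proof.* Homogeneity gives $f(T_{\{j\}}X)=f(X)+(t-1)f_j(x_j)$. By a change of measure,
$$\mathbb E[GL_{\{j\}}(X)]=\mathbb E\{y-y'+(t-1)f_j\}^2=\mathbb EG+2(t-1)\operatorname{Cov}(y,f_j)+(t-1)^2\mathbb Ef_j^2.$$
By (3),
$$\log L_{\{j\}}=-d\log t+\tfrac12(1-t^{-2})Q_{jj}+(1-t^{-1})\sum_{k\ne j}Q_{jk}.$$
Its first two derivatives at $t=1$ are $\Phi_j$ and $-2\Phi_j-d-Q_{jj}$. For $t$ near one, the first two derivatives of $L_{\{j\}}$ have a common square-integrable envelope. We may therefore differentiate under the expectation, which gives (4). ∎

The next lemma is the main step for overlapping filters. Its proof ends with an exponential weighting in the spirit of Agmon (1982).

**Lemma 2.** *Suppose $f\in\mathcal F_1$, Conditions 1 and 2 hold, $\gamma_j\ge\gamma$ and $0<\tau\le1$. Let $U_r=\{k:|k-j|\le r\}$. There is an integer $1\le r\le C_2\tau^{-1}\log(2/\gamma)$, with $C_2=C_2(\kappa)$, such that $V(U_r)-V(\emptyset)>\tau\gamma$.*

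*Proof.* Let $z_s$ collect the blocks at distance $s$ from $j$; it is empty for large $s$. By Condition 1, $(z_s)_{s\ge0}$ is a Markov chain. Grouping the terms of $f$ gives $f=\sum_sF_s(z_s,z_{s+1})$, with each $F_s$ homogeneous. Define
$$M_s=\mathbb E[f\mid z_{\ge s}]-\mathbb E[f\mid z_{\ge s+1}],\qquad\delta_s=\mathbb EM_s^2,$$
$$I_r=\sum_{s<r}\delta_s,\qquad b_r=\operatorname{Var}\mathbb E[f\mid z_r,z_{r+1}].$$
Then $\delta_0=\gamma_j$ and $I_r=\mathbb E\operatorname{Var}(f\mid z_{\ge r})$. In particular, $\gamma\le I_r\le1$ for $r\ge1$.

Dilating $U_r$ multiplies $\sum_{s<r}F_s$ by $1+\tau$ and leaves $\sum_{s>r}F_s$ unchanged. Given $(z_r,z_{r+1})$, these two sums are independent, and the remaining term is constant before and after dilation. The first sum has expected conditional variance $I_r$, by the Markov property. Let $O_r$ be that of the second. Then
$$\operatorname{Var}f=I_r+O_r+b_r,\qquad\operatorname{Var}f(T_{U_r}X)\ge(1+\tau)^2I_r+O_r.$$
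Subtracting gives

$$V(U_r)-V(\emptyset)\ge2\tau I_r-b_r. \tag{9}$$

We next bound $b_r$. Put $g_s=\mathbb E[\sum_{l<s}F_l\mid z_s]$. The Markov property gives $M_s=g_s+F_s-g_{s+1}$, a centered function of $(z_s,z_{s+1})$. Let $\alpha=1-1/(2\kappa^2)$. Conditioning along the chain one step at a time and applying (F4),
$$\|\mathbb E[M_s\mid z_r,z_{r+1}]\|_2\le\alpha^{|s-r|-1}\sqrt{\delta_s}.$$
Summing over $s$ and using the Cauchy–Schwarz inequality gives $b_r\le C\sum_s\alpha^{|s-r|}\delta_s$.

For $\nu>0$ with $e^\nu\le\alpha^{-1/2}$, put $\Theta=\sum_se^{-\nu s}\delta_s\ge\gamma$. The last bound implies
$$\sum_{r\ge1}e^{-\nu r}b_r\le C_1\Theta,$$
where $C_1$ depends only on $\kappa$. Enlarge $C_1$ so that $\nu=\tau/(4C_1)$ is admissible.

Suppose that $V(U_r)-V(\emptyset)\le\tau\gamma$ for all $1\le r\le\rho$. Since $I_r\ge\gamma$, (9) gives $\tau I_r\le b_r$ on this range. Moreover, $\sum_{r\ge1}e^{-\nu r}I_r=\Theta/(e^\nu-1)$ and $I_r\le1$. Therefore
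$$\tau\,\frac{\Theta-e^{-\nu\rho}}{e^\nu-1}\le\tau\sum_{r=1}^\rho e^{-\nu r}I_r\le C_1\Theta.$$
As $e^\nu-1\le2\nu$, we obtain $e^{-\nu\rho}\ge\Theta/2\ge\gamma/2$. Thus $\rho\le4C_1\tau^{-1}\log(2/\gamma)$, which proves the lemma. ∎

The last lemma is Le Cam's method with two priors. The idea that a rough regression function can imitate noise appears in Wang et al. (2008).

**Lemma 3.** *Let $f^0$ and $f^1$ be finite linear combinations of fixed functions, with independent standard normal coefficients. Suppose each fixed function is a finite sum of even homogeneous functions of single $d_1\times d_2$ windows. Let $K_b$ be the covariance kernel of $f^b$, and put*
$$v_b(X)=K_b(X,X),\qquad\eta=\max_b\|K_b(X,X')\|_4.$$
*Let $P_b$ be the law of $(X,y)$ when $y\mid X\sim N(0,1/4+v_b(X))$. Assume that:*

1. *$\|v_b\|_4\le10^{-3}$ for $b=0,1$;*
2. *the only window used by $f^0$ is the block $j_0$;*
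3. *$\mathbb E\gamma_{j_1}(f^1)\ge3\gamma/2$ for a block $j_1$ with $|j_1-j_0|>2\rho$.*

*Consider the bias-free one-hidden-layer ReLU networks on these windows that satisfy Condition 2 with $\epsilon\sim N(0,1/4)$. For every estimator, the supremum over these networks of the probability of failing to have resolution $\rho$ is at least*
$$\tfrac12\{1-\mathrm{TV}(P_0^{\otimes n},P_1^{\otimes n})\}-C(n\eta+\eta^2/\gamma^2).$$

*Proof.* For covariance matrices $A,A'\succeq I/4$, bounding the divergence by its symmetrized version gives

$$\mathrm{KL}\{N(0,A)\,\|\,N(0,A')\}\le\tfrac12\operatorname{tr}\{(A-A')(A'^{-1}-A^{-1})\}\le8\|A-A'\|_F^2. \tag{10}$$

Under prior $b$, the outcomes given the images are centered Gaussian with covariance $I/4+(K_b(X_i,X_l))_{i,l}$. Deleting the off-diagonal entries gives $P_b^{\otimes n}$. By (10) and Pinsker's inequality, this changes the law by at most $2n\eta$ in total variation.

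Consider the test that declares $b=1$ when $\widehat S$ contains a block within distance $\rho$ of $j_1$. For at least one $b$, its prior-averaged error is at least
$$\tfrac12\{1-\mathrm{TV}(P_0^{\otimes n},P_1^{\otimes n})\}-2n\eta.$$

Call a realization *regular* if $\|f^b(X)\|_6<0.1$ and, when $b=1$, also $\gamma_{j_1}(f^1)>\gamma$. We bound the prior probability that this fails.

The prior mean of $\|f^b(X)\|_6^6$ is $15\mathbb Ev_b^3\le15\cdot10^{-9}$. For centered jointly normal $Z,Z'$, Wick's formula gives
$$\operatorname{Cov}(Z^6,Z'^6)\le C(\mathbb EZZ')^2(\mathbb EZ^2\,\mathbb EZ'^2)^2.$$
Hence the prior variance of $\|f^b(X)\|_6^6$ is at most $C\eta^2\|v_b\|_4^4$.

Next, $\gamma_{j_1}(f)=\frac12\mathbb E\{f(X)-f(\widetilde X)\}^2$, where $\widetilde X$ redraws block $j_1$ conditionally on the others. The identity $\operatorname{Cov}(Z^2,Z'^2)=2(\mathbb EZZ')^2$ shows that $\gamma_{j_1}(f^1)$ has prior variance at most $8\eta^2$. By Chebyshev's inequality, irregular realizations have prior probability at most $C\eta^2/\gamma^2$. The supremum of the test error over regular realizations is therefore at least the stated bound.

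Fix a regular realization. Linear combinations of the functions $|\langle B,\cdot\rangle|$ are uniformly dense in the even continuous functions on the sphere (Schneider, 2014, Section 3.5). Each such function is a sum of two ReLUs, and a location indicator with one nonzero entry places it in the desired window. By homogeneity, the realization is an $L^6$ limit of finite networks on the same windows. Along this sequence, the importances converge and the data laws converge in total variation.

Condition 2 eventually holds, since $\|\epsilon\|_6=15^{1/6}/2<0.8$. If $b=0$, the networks have $S\subseteq\{j_0\}$. If $b=1$, they eventually have $j_1\in S_\gamma$. In either case, an error of the test implies that $\widehat S$ does not have resolution $\rho$. ∎
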